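# Lower Bounding Graphon Estimation by the Spectrum, Sharply

Claude

*Autonomous unpublished manuscript*

## Abstract

In graphon estimation, a matrix of edge intensities must be recovered from $d=pn$ noisy binary observations per node. Shah and Lee Yu used crowdsourcing to derive minimax lower bounds for this problem. Their bounds suggest an invariant: $d\lambda^2$ must exceed a constant, where $\lambda$ is an eigenvalue of the graphon. We determine the best invariant of this kind that holds for *every* graphon.

If all eigenvalues have magnitude at most $\lambda$, then essentially nothing can be estimated below $d=4\log_2(1/\lambda)-o(1)$, even when the graphon is known. The Paley graphon can be estimated almost perfectly at $d=4\log_2(1/\lambda)+o(1)$. We also obtain the sharp leading constant at every signal strength. This gives an optimal invariant relating eigenvalues, rank and eigenfunction amplitude. It also closes the constant-factor gap of Banks, Moore, Neeman and Netrapalli for the sparse block model with many communities.

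## 1 Introduction

**Spectral lower bounds: background.** Shah and Lee Yu [1] embed the spammer-hammer model of crowdsourcing in a graphon. They conclude that the number of observations per node must scale as $\lambda^{-2}$, where $\lambda$ is the smallest magnitude of a nonzero eigenvalue. They also conclude that it must scale as $B^2$, where $B$ is the amplitude of the eigenfunctions. They present the first conclusion as an invariant of graphon estimation.

Their theorems are minimax statements: *some* graphon with the given spectral parameters is hard. This leaves open what the spectrum says about the graphon one actually faces.

**Spectral lower bounds: formally.** Let $f:[0,1]^2\to[-1,1]$ be symmetric and measurable, and let $\theta_1,\dots,\theta_n$ be independent and uniform on $[0,1]$. Each pair $i<j$ is observed with probability $p=d/n$. An observed pair reveals a sign with mean $f_{ij}=f(\theta_i,\theta_j)$. The goal is to estimate the numbers $f_{ij}$ in mean squared error.

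A negligible perturbation of $f$ can make its smallest nonzero eigenvalue arbitrarily small. A bound valid for each graphon must therefore use the largest magnitude, $\|f\|_{\rm op}$. The two magnitudes agree in the example of [1] and in all of our extremal examples. Our question is:

*If $\|f\|_{\rm op}\le\lambda$, how many observations per node are needed, whatever $f$ may be?*

**Spectral lower bounds: prior work.** Minimax bounds over classes of graphons appear in [2, 3, 4]. For a single model, $d\lambda^2=1$ is the Kesten–Stigum threshold. Estimation is impossible below it for two symmetric communities [5], and sparse graphons can be learned efficiently above it [6].

It is known that $d\lambda^2$ can be small at the information-theoretic threshold when there are many communities [7, 8, 9]. The closest work to ours is that of Banks, Moore, Neeman and Netrapalli [8]. They give a variational impossibility condition for block models and evaluate it for $k$ symmetric communities, using an inequality of Achlioptas and Naor [10]. For a fixed contrast $\mu$, defined in Section 4, and large $k$, they place the threshold between
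$$
(2+o(1))\frac{k\ln k}{\mu^2}\qquad\text{and}\qquad(2+o(1))\frac{k\ln k}{(1+\mu)\ln(1+\mu)-\mu}.\tag{1}
$$
These agree only at $\mu=-1$.

For $\mu<0$, the threshold has a variational characterization [11]. The contraction bound of Gu and Polyanskiy [12] also applies for $\mu>0$, but it cannot exceed half of the right side of (1). Sharp constants for two Gaussian models, sparse PCA and submatrix localization, were obtained in [13] by a conditional second moment method. We know of no earlier sharp bound for arbitrary graphons in terms of their spectrum.

**Spectral lower bounds: our contribution.** The answer to our question is
$$
d=4\log_2(1/\lambda)+o(1)\qquad(\lambda\to0),
$$
with an additive error that vanishes (Theorems 3.1 and 3.2).

The constant has a simple interpretation. A sign-valued graphon of norm $\lambda$ has rank at least $\lambda^{-2}$, which suggests $2\log_2(1/\lambda)$ hidden bits per node. Each observation supplies one bit, shared between two nodes. The work lies in excluding every cheaper partial success, such as learning a few bits about each node or learning a small set of nodes well.

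Theorem 4.1 extends the leading term to weak signals and to ordinary sparse graphs. For graphons with zero row means, rank $r$ and amplitude $B$, it gives the invariant
$$
d\lambda^2\ \ge\ (2-o(1))\,\frac{\log_2(rB^2)}{rB^2},
$$
and the constant $2$ is optimal. It also shows that the right side of (1) is the true threshold for every fixed $\mu$.

## 2 Models, Metrics and Baselines

### 2.1 Models

**Model 2.1 (One-bit graphon).** This is the model of [1], described above, with $|f|\le1$. We set $M=1$.

**Model 2.2 (Sparse graph).** Here $-1\le f\le M$ for some $M\ge1$. Given $\theta$, each pair is independently an edge with probability $d(1+f_{ij})/n$.

We treat the two models together. Given $\theta$, the pair $i<j$ receives the *mark* $\sigma\in\{-1,+1\}$ with probability $m_eL_e$, where
$$
e=(i,j,\sigma),\qquad m_e=\frac dn\,\nu(\sigma),\qquad L_e=1+\sigma f_{ij}.
$$
Otherwise the pair is unmarked. The law $\nu$ is uniform in Model 2.1 and is concentrated on $+1$ in Model 2.2. Only marks in its support are used. We write $N_e$ for the indicator that pair $ij$ has mark $\sigma$, and $Y$ for all the data.

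Define
$$
\phi(u)=(1+u)\ln(1+u)-u,\qquad \psi(u)=\sum_\sigma\nu(\sigma)\phi(\sigma u).
$$
On the allowed range of $f$, both models satisfy
$$
\psi''\ge\frac1{2M},\qquad \frac{u^2}{4M}\le\psi(u)\le u^2.\tag{2}
$$
In Model 2.1 we also have $\psi(u)\le u^2\ln2$, with equality at $u=\pm1$.

We identify kernels with their integral operators, and set
$$
b=\|f\mathbf 1\|_2,\qquad s^2=\operatorname*{ess\,sup}_x\int f(x,y)^2dy,
$$
$$
J(f)=\operatorname*{ess\,sup}_x\int\psi(f(x,y))\,dy,\qquad \bar J=\iint\psi(f).
$$
Thus $b\le\|f\|_{\rm op}$ measures the row means, and $J(f)$ is the largest information per observation in any row. We call $f$ *balanced* if $b=0$.

### 2.2 Metrics

The estimator may know $f$, which only strengthens the lower bounds. The best estimate of $f_{12}$ is then $\hat f_{12}=\mathbb E[f_{12}\mid Y]$. Its error, and its *gain* over the zero estimator, are
$$
\mathrm{MMSE}_n(d)=\mathbb E(f_{12}-\hat f_{12})^2,\qquad G_n(d)=\mathbb E\hat f_{12}^{\,2}=\|f\|_2^2-\mathrm{MMSE}_n(d).
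$$
Erasing marks at random shows that $G_n$ is nondecreasing in $d$.

Throughout, $f$ and $d$ are fixed as $n\to\infty$, and error terms in $n$ may depend on them. Let $G(f,d)=\limsup_nG_n(d)$. For balanced $f$, the *threshold* is
$$
d_c(f)=\sup\{d:G(f,d)=0\}.
$$
Let $D_n(d)$ be the Kullback–Leibler divergence of the law of $Y$ from its law under $f\equiv0$. Put $D(f,d)=\limsup_nD_n(d)/n$.

### 2.3 Baselines for Sample Size

**The worst case.** The lower bound on mean squared error in [1, Theorem 4.2] is $\frac1{4n}e^{-2\lambda^2(4\lambda^2+1)d}$. A version of the standard low-rank construction (cf. [14]) strengthens it as follows.

Let each node be a task or a worker with equal probability. A task carries a uniform $u\in[-1,1]^k$, and a worker carries a uniform $z\in[k]$. Put $f=u_z$ between a task and a worker, and $f=0$ otherwise. The nonzero eigenvalues are $\pm\lambda$, with $\lambda^2=1/(12k)$.

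Reveal all roles and worker types. If a task has $N$ answers from workers of type $z$, the Bayes risk for $u_z$ is $2/(3(N+2))$. Since $\mathbb EN\to d/(2k)$, Jensen's inequality gives
$$
\liminf_n\mathrm{MMSE}_n(d)\ge\frac1{6+18\lambda^2d}.
$$
So some graphons have constant error until $d$ is of order $\lambda^{-2}$. Our subject is the opposite extreme.

**Counting information.** The next lemma relates divergence to estimation. It is a standard area argument (cf. [11, 15]), and the first bound in (b) corresponds to the first moment bound of [7, 8]. The appendix contains a proof.

**Lemma 2.3.** *In either model the following hold.*

*(a) If $d<d_0$, then $G(f,d)\le 8M\,D(f,d_0)/(d_0-d)$.*

*(b) Let $f\neq0$ be balanced, with finitely many blocks whose sizes form a distribution of entropy $H_0$. Then $d_c(f)\le2H_0/\bar J$. If moreover $D(f,d_0)=0$, then for $d>d_0$,*
$$
\limsup_n\mathrm{MMSE}_n(d)\le\frac{8M\,(H_0-d_0\bar J/2)}{d-d_0}.
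$$

## 3 Result I: The Logarithmic Threshold

We state the lower bound and the example that attains it, and then prove both.

**Theorem 3.1.** *There is an absolute constant $\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$ and*
$$
d_0=4\log_2(1/\lambda)-\sqrt\lambda .
$$
*Every $f$ in Model 2.1 with $\|f\|_{\rm op}\le\lambda$ satisfies $D(f,d_0)\le3d_0b^2$. Consequently,*
$$
G(f,d)\le\frac{24\,d_0\,b^2}{d_0-d}\qquad\text{for all }d<d_0 .
$$
*In particular, $d_c(f)\ge d_0$ if $f$ is balanced.*

Some dependence on $b$ is necessary, since a constant graphon has gain $b^2$. As $b\le\lambda$, every graphon in the theorem has gain $O(\lambda^{3/2}\ln(1/\lambda))$ for $d\le d_0-\sqrt\lambda$.

**The Paley graphon.** Let $q\equiv1\pmod4$ be prime, and let $\chi$ be the Legendre symbol. Divide $[0,1]$ into $q$ equal blocks indexed by $\mathbb F_q$, and let $f=\chi(a-a')$ on the block $(a,a')$. The matrix $[\chi(a-a')]$ is symmetric, has zero row sums, and has square $qI-\mathbf 1\mathbf 1^{\top}$. Hence $f$ is balanced, $\|f\|_2^2=1-1/q$, and every nonzero eigenvalue has magnitude $\lambda=q^{-1/2}$.

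**Theorem 3.2.** *For all large $q$, the Paley graphon satisfies $|d_c(f)-4\log_2(1/\lambda)|\le\sqrt\lambda$. For every $\delta>0$,*
$$
\limsup_n\mathrm{MMSE}_n\big(4\log_2(1/\lambda)+\delta\big)\le\frac{4\sqrt\lambda}{\delta}.
$$
*Consequently, in Model 2.1, as $\lambda\to0$,*
$$
\inf\{d_c(f): f\text{ balanced},\ \|f\|_{\rm op}\le\lambda\}=4\log_2(1/\lambda)+o(1).
$$

Thus the error of the Paley graphon falls from nearly one to nearly zero over $o(1)$ additional observations per node.

The next three lemmas hold in both models.

**Reduction to blocks.** Let $f_\ell$ be obtained by averaging $f$ over the cells of the regular $\ell\times\ell$ grid. The following lemma is proved in the appendix.

**Lemma 3.3.** *Passing from $f$ to $f_\ell$ preserves the allowed range and does not increase $\|f\|_{\rm op}$, $b$ or $J(f)$. Moreover, $D(f,d)\le\liminf_{\ell}D(f_\ell,d)$.*

Our bounds on $D$ will not depend on $\ell$. We may therefore assume that $f$ has $\ell$ equal blocks, and identify each $\theta_i$ with its block.

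**Comparing two explanations of the data.** Draw $\theta'$ from the posterior, independently of $\theta$ given $Y$. Primes denote quantities computed from $\theta'$. The law of $(\theta,\theta',Y)$ is symmetric in $\theta$ and $\theta'$.

The *overlap* $\pi$ is the step density on $[0,1]^2$ whose mass on the cell $(a,a')$ is the fraction of nodes with $(\theta_i,\theta_i')=(a,a')$. Both of its marginals converge in probability to the uniform density. Define
$$
\mathrm{Ent}(\pi)=\iint\pi\ln\pi=\iint\phi(\pi-1)
$$
and the symmetric bilinear form
$$
Q(\alpha,\gamma)=\int\alpha(x,x')\,\gamma(y,y')\,f(x,y)\,f(x',y')=\langle\alpha,f\gamma f\rangle .
$$
Here $f\gamma f$ is a product of operators, and the inner product is that of $L^2([0,1]^2)$. Note that $Q(\pi,\pi)=n^{-2}\sum_{i,j}f_{ij}f'_{ij}$.

The following is an entropy form of the conditional second moment method (cf. [8, 13]).

**Lemma 3.4.** *Let the weights $w_e\in[0,4M^2]$ be functions of $(\theta,\theta')$, with $w_e>0$ whenever $L_eL_e'>0$. Then*
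$$
D_n(d)+n\,\mathbb E\,\mathrm{Ent}(\pi)\le\mathbb E\sum_e\Big[N_e\ln\frac{L_eL_e'}{w_e}+m_e(w_e-L_e-L_e'+1)\Big]+O(\ln n).\tag{3}
$$

*Proof.* Let $\Lambda_w(Y)$ be the likelihood ratio of mark probabilities $m_ew_e$ against mark probabilities $m_e$. Expanding the factors of the unmarked pairs gives
$$
\ln\Lambda_w=\sum_e[N_e\ln w_e-m_e(w_e-1)]+O\Big(1+\tfrac1n\sum_eN_e\Big).\tag{4}
$$
The error term has expectation $O(1)$.

Let $Z(Y)$ be the prior average of $\Lambda_L$, so that $D_n=\mathbb E\ln Z$. Let $W$ be the density of $(\theta,\theta')$ with respect to two independent copies of the prior. Given $(\theta,\theta')$, the data have likelihood ratio $\Lambda_L\Lambda_{L'}/(ZW)$. The divergence of this conditional law from the law with ratio $\Lambda_w$ is nonnegative. Therefore
$$
D_n+\mathbb E\ln W\le\mathbb E\ln\frac{\Lambda_L\Lambda_{L'}}{\Lambda_w}.
$$

The overlap takes at most $(n+1)^{\ell^2}$ values. Under independent priors, a value $\pi$ has probability at most $e^{-n\,\mathrm{Ent}(\pi)}$. Data processing thus gives
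$$
\mathbb E\ln W\ge n\,\mathbb E\,\mathrm{Ent}(\pi)-\ell^2\ln(n+1).
$$
Combining these inequalities with (4) proves (3). ∎

**Using the spectrum.** A small operator norm means that only the peaks of $\pi$ can contribute much to $Q(\pi,\pi)$. Write $|\gamma|$ for the mass of a nonnegative kernel $\gamma$, and $\gamma_1$ for its first marginal. Minkowski's inequality gives $\|(\gamma f)(y,\cdot)\|_2\le s\,\gamma_1(y)$. Hence, if $\|f\|_{\rm op}\le\lambda$,
$$
\|f\gamma f\|_2\le\lambda\|\gamma f\|_2\le\lambda s\|\gamma_1\|_2.\tag{5}
$$

**Lemma 3.5.** *Let $\|f\|_{\rm op}\le\lambda$ and $\tau\ge e^2$. Let $\pi$ be a step probability density whose marginals are at most $2$. Put*
$$
\pi_h=\pi\,\mathbb I(\pi>\tau),\qquad \xi=\frac{\mathrm{Ent}(\pi)}{\ln\tau-1}.
$$
*Then $|\pi_h|\le\xi$, and*
$$
Q(\pi,\pi)\le Q(\pi_h,\pi_h)+(3\lambda s\sqrt\tau+\lambda^2\tau)\,\xi+4b^2 .
$$

*Proof.* For $v\ge\tau$ we have $\phi(v-1)\ge v(\ln\tau-1)$. Since $\phi\ge0$, this gives $|\pi_h|\le\xi$, whatever the marginals.

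The ratio
$$
\frac{\phi(v-1)}{(v-1)^2}=\int_0^1\frac{1-t}{1+t(v-1)}\,dt
$$
is decreasing in $v$. Hence $(v-1)^2\le\tau\,\phi(v-1)/(\ln\tau-1)$ for $0\le v\le\tau$. For $v>\tau$, the right side is at least $1$. So $\rho=\pi-\pi_h-1$ satisfies $\|\rho\|_2^2\le\tau\xi$. It follows, using (5) for the second bound, that
$$
Q(\rho,\rho)\le\lambda^2\tau\xi,\qquad 2Q(\rho,\pi_h)\le2\sqrt{\tau\xi}\cdot\lambda s\sqrt{2\xi}\le3\lambda s\sqrt\tau\,\xi .
$$

Also $Q(1,1)\ge0$, and Cauchy–Schwarz gives
$$
Q(1,\pi)=\iint\pi(y,y')\,(f\mathbf 1)(y)\,(f\mathbf 1)(y')\le2b^2.
$$
Substitute these bounds into the identity
$$
Q(\pi,\pi)=Q(\pi_h+\rho,\pi_h+\rho)+2Q(1,\pi)-Q(1,1).\qquad∎
$$

**Entropy against agreement.** The next inequality is the core of Theorem 3.1. It plays the role of the Achlioptas–Naor inequality [10], but holds for an arbitrary kernel.

**Lemma 3.6.** *In the setting of Theorem 3.1, let $\pi$ be a step probability density with uniform marginals, and put $\mathcal E=\max\{Q(\pi,\pi),0\}$. Then*
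$$
\frac{d_0}2\ln(1+\mathcal E)\le\mathrm{Ent}(\pi)+3d_0b^2 .
$$

*Proof.* Put $k=\lambda^{-2}$, which we may take as large as needed. Then
$$
\frac{d_0}2\ln(1+\mathcal E)=\ln k\cdot\log_2(1+\mathcal E)-\tfrac12k^{-1/4}\ln(1+\mathcal E).\tag{6}
$$
Since $|f|\le1$, we have $s\le1$, and $|Q(\alpha,\gamma)|\le|\alpha||\gamma|$ for nonnegative kernels. Apply Lemma 3.5 with $\eta=1/2000$ and $\tau=\eta^2k$. For large $k$ we obtain
$$
\mathcal E\le\xi^2+4\eta\xi+4b^2,\qquad\mathrm{Ent}(\pi)\ge(1-\eta)\,\xi\ln k.\tag{7}
$$

*Case 1: $\xi\le0.99$.* The function $\log_2(1+\xi^2)$ is convex on $[0,1]$ and vanishes at $0$. Evaluating it at $0.99$ shows that it is at most $0.996\,\xi$ in the present range. Hence
$$
\log_2(1+\mathcal E)\le0.996\,\xi+6\eta\xi+6b^2\le(1-\eta)\xi+6b^2 .
$$
The claim follows from (6), (7) and $\ln k\le d_0/2$.

*Case 2: $\xi>0.99$ and $\mathcal E\le0.98$.* Here $\log_2(1+\mathcal E)<0.986<(1-\eta)\xi$, and the claim follows in the same way.

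*Case 3: $\mathcal E>0.98$.* Put $\Delta=1-\mathcal E$ and $g=f\pi f$. Then $|g|\le1$, and (5) gives $\iint kg^2\le1$. Since $\iint\pi g=\mathcal E$,
$$
\iint\pi\,(1-|g|)\le\Delta.\tag{8}
$$
Let $A=\{|g|>1/20\}$, and split $\pi=\pi_A+\pi_{A^c}$ accordingly. By (8), the mass $\epsilon=|\pi_{A^c}|$ is less than $0.03$. Moreover,
$$
\mathcal E=Q(\pi_A,\pi_A)+2Q(\pi_{A^c},\pi)-Q(\pi_{A^c},\pi_{A^c})\le(1-\epsilon)^2+\frac{\epsilon}{10}+\epsilon^2 .
$$
Therefore $\Delta\ge2\epsilon(0.95-\epsilon)\ge1.84\,\epsilon$.

The log-sum inequality gives
$$
\iint_A\pi\ln\frac{\pi}{kg^2}\ge(1-\epsilon)\ln(1-\epsilon)\ge-\epsilon,\qquad\iint_{A^c}\pi\ln\pi\ge\epsilon\ln\epsilon .
$$
On $A$ we have $\ln g^2\ge-40(1-|g|)$. Together with (8), these bounds yield
$$
\mathrm{Ent}(\pi)\ge(1-\epsilon)\ln k-40\Delta-\epsilon\ln(e/\epsilon).
$$
On the other hand, $\log_2(1+\mathcal E)=\log_2(2-\Delta)\le1-0.72\Delta$. For large $k$ it follows that
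$$
\begin{aligned}
\mathrm{Ent}(\pi)-\ln k\cdot\log_2(1+\mathcal E)&\ge(0.7\Delta-\epsilon)\ln k-\epsilon\ln(e/\epsilon)\\
&\ge0.28\,\epsilon\ln k-\epsilon\ln(e/\epsilon)\ \ge\ -k^{-0.28}.
\end{aligned}
$$
The last step minimizes over $\epsilon\ge0$. For large $k$, the final term of (6) outweighs $k^{-0.28}$, which proves the claim. ∎

**Proof of Theorem 3.1.** By Lemma 3.3 we may assume that $f$ has equal blocks. Apply Lemma 3.4 at $d=d_0$ with
$$
w_e=\frac{L_eL_e'}{1+\mathcal E},\qquad \mathcal E=\max\{Q(\pi,\pi),0\}.
$$
In Model 2.1,
$$
\sum_em_e=\sum_em_eL_e=\sum_em_eL_e'=\frac{(n-1)d_0}2,
$$
and
$$
\sum_em_eL_eL_e'=\frac{nd_0}2\big(1+Q(\pi,\pi)\big)+O(1).
$$
So the terms of (3) containing $m_e$ sum to at most $O(1)$.

The remaining terms sum to $\ln(1+\mathcal E)\sum_eN_e$. The number of marks is binomial, with mean $(n-1)d_0/2$ and variance $O(n)$. Hence
$$
\frac{D_n(d_0)}n\le\mathbb E\Big[\frac{d_0}2\ln(1+\mathcal E)-\mathrm{Ent}(\pi)\Big]+o(1).
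$$
The bracket is a continuous function of $\pi$ on a fixed compact simplex, and the marginals of $\pi$ converge in probability to uniform. The upper limit of the expectation is therefore at most the maximum of the bracket over densities with uniform marginals.

Lemma 3.6 now gives $D(f,d_0)\le3d_0b^2$. Lemma 2.3(a) gives the bound on the gain. ∎

**Proof of Theorem 3.2.** For the Paley graphon,
$$
H_0=\ln q,\qquad\bar J=(1-1/q)\ln2,\qquad d_0=2\log_2q-q^{-1/4}.
$$
Theorem 3.1 gives $D(f,d_0)=0$ and $d_c(f)\ge d_0$. For large $q$,
$$
\frac{2H_0}{\bar J}\le2\log_2q+q^{-1/4},\qquad H_0-\frac{d_0\bar J}2\le\frac{\ln q}q+\frac{\ln2}2q^{-1/4}\le\frac12q^{-1/4}.
$$
Lemma 2.3(b) now gives the first two claims.

For general $\lambda$, take the least prime $q\equiv1\pmod4$ with $q\ge\lambda^{-2}$. The prime number theorem for arithmetic progressions gives $q\lambda^2\to1$, so $2\log_2q=4\log_2(1/\lambda)+o(1)$. The matching lower bound is Theorem 3.1. ∎

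## 4 Result II: An Invariant at Every Signal Strength

Theorem 3.1 allows each observation to carry a full bit. If the entries of $f$ are small or mostly zero, the bound should grow accordingly. The following theorem gives the correct scaling, with the optimal constant.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ and $M\ge1$ there is a $K_0$ with the following property. In either model, suppose that*
$$
\|f\|_{\rm op}\le\lambda,\qquad J(f)\le J,\qquad J/\lambda^2\ge K_0 .
$$
*Put*
$$
d_0=(2-\varepsilon)\,\frac{\ln(J/\lambda^2)}J .
$$
*Then $D(f,d_0)\le2d_0b^2$. Consequently, $G(f,d)\le16M\,d_0b^2/(d_0-d)$ for $d<d_0$, and $d_c(f)\ge d_0$ if $f$ is balanced.*

The proof is in the appendix. It locates a set of nodes on which $\theta$ and $\theta'$ are strongly dependent. It then chooses the weights in Lemma 3.4 so that observations inside this set are counted once rather than twice.

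**An invariant involving eigenfunction amplitude.** The two parameters studied separately in [1] combine into one inequality.

**Corollary 4.2.** *In Model 2.1, let $f\ne0$ be balanced, with operator norm $\lambda$ and rank at most $r$. Suppose its nonzero eigenvalues have orthonormal eigenfunctions bounded by $B$. Then, as $rB^2\to\infty$,*
$$
d_c(f)\,\lambda^2\ge(2-o(1))\frac{\log_2(rB^2)}{rB^2}.
$$
*For $r=4^t-1$ and every $B\ge1$, there is a graphon attaining this bound up to a factor $1+o(1)$ as $t\to\infty$, uniformly in $B$.*

*Proof.* Let $\lambda_j$ and $q_j$ be the eigenvalues and eigenfunctions. Then
$$
\int f(x,y)^2dy=\sum_j\lambda_j^2q_j(x)^2\le\lambda^2rB^2.
$$
Apply Theorem 4.1 with $J=\lambda^2rB^2\ln2$.

For the example, put $k=4^t$ and define $g(u,v)=(-1)^{u\cdot v}$ on $\mathbb F_2^t\times\mathbb F_2^t$. All Fourier coefficients of $g$ are $\pm2^{-t}$, and its mean is $2^{-t}$. Take $k$ blocks of measure $1/(kB^2)$, indexed by this group. On these blocks set
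$$
f(z,z')=\frac{g(z+z')-2^{-t}}{1+2^{-t}},
$$
and set $f=0$ elsewhere.

This graphon is balanced and has rank $k-1$. Its eigenfunctions are $B$ times the nontrivial characters, and $\lambda^2\le1/(kB^4)$. Furthermore,
$$
H_0\le B^{-2}\ln(ekB^2),\qquad\bar J=(1-o(1))B^{-4}\ln2.
$$
Lemma 2.3(b) gives $d_c(f)\le(2+o(1))B^2\log_2(kB^2)$, as required. ∎

**Block models with many communities.** The lower bound meets the counting bound whenever the spectrum is roughly flat.

**Corollary 4.3.** *Fix $M$ and let $k\to\infty$. In either model, let $f$ be balanced with $k$ equal blocks. Suppose that $\int\psi(f(x,y))\,dy=J$ for every $x$, and that $J/\|f\|_{\rm op}^2\ge k^{1-o(1)}$. Then*
$$
d_c(f)=(2+o(1))\frac{\ln k}J .
$$
*For fixed $\varepsilon>0$ and $d=(2+\varepsilon)\ln k/J$, we have $\limsup_n\mathrm{MMSE}_n(d)=o(\|f\|_2^2)$.*

*Proof.* Theorem 4.1 gives $D(f,d_0)=0$ and $d_c(f)\ge d_0$ for some $d_0\ge(2-o(1))\ln k/J$. Apply Lemma 2.3(b) with $H_0=\ln k$ and $\bar J=J$. It gives $d_c(f)\le2\ln k/J$, and an error $o(J)$ at the stated $d$. Finally, $J\le\|f\|_2^2$ by (2). ∎

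The hypotheses hold for the Paley graphon multiplied by any $a\in(0,1]$. So the constant $2$ in Theorem 4.1 is optimal at every signal strength.

They also hold for the symmetric sparse block model. This is Model 2.2 with
$$
f=\mu\big(\mathbb I(\text{same block})-1/k\big)
$$
for a fixed nonzero $\mu\ge-1$. Here $\|f\|_{\rm op}=|\mu|/k$ and $J=(1+o(1))\phi(\mu)/k$. Therefore
$$
d_c=(2+o(1))\,\frac{k\ln k}{(1+\mu)\ln(1+\mu)-\mu},
$$
which closes the gap in (1). Below this threshold, the posterior probability that two given nodes share a community tends to $1/k$ in mean square.

## 5 Conclusion

The scaling $d\gtrsim\lambda^{-2}$ of [1] describes the hardest graphons with a given spectrum. The bound that holds for every graphon is $4\log_2(1/\lambda)-o(1)$, and the Paley graphon shows that it cannot be raised by any additive constant. Given the rank and amplitude, the product $d\lambda^2$ obeys the sharp inequality of Corollary 4.2.

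Our results keep the graphon fixed as $n$ grows, and we have not optimized $\lambda_0$ or $K_0$. The matching estimator is the posterior mean for a known graphon. We make no claim that it can be computed efficiently.

## A Proving the Information Lemmas and the General Invariant

**Proof of Lemma 2.3: From divergence to estimation.** Consider one pair, with sampling parameter $p$ and graphon value $u$. The divergence of its mark from the case $u=0$ is
$$
\kappa(p,u)=p\sum_\sigma\nu(\sigma)(1+\sigma u)\ln(1+\sigma u)+(1-p\bar L)\ln\frac{1-p\bar L}{1-p},
$$
where $\bar L=\sum_\sigma\nu(\sigma)(1+\sigma u)$. Uniformly in $u$,
$$
\kappa=p\,\psi(u)+O(p^2),\qquad\partial_p\kappa=\psi(u)+O(p).
$$
Hence the mutual information $I_n(t)=I(\theta;Y)$ at $d=t$ satisfies
$$
I_n(t)=\frac{nt}2\bar J-D_n(t)+O(1).\tag{9}
$$

Let $u_t$ be the conditional mean of $f_{12}$ given the data on all other pairs. Mark probabilities are affine in $f_{12}$. So the conditional law of the mark of pair $12$ is the one-pair law with value $u_t$.

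Temporarily give each pair its own sampling parameter. By the chain rule, the only part of $D_n$ that depends on $p_{12}$ is $\mathbb E\,\kappa(p_{12},u_t)$. Summing the partial derivatives over pairs gives
$$
D_n'(t)=\frac n2\,\mathbb E\psi(u_t)+O(1),\tag{10}
$$
uniformly for bounded $t>0$.

Pair $12$ is unmarked with probability $1-O(1/n)$. In that case it changes the posterior by a factor $1+O(1/n)$. Thus
$$
\mathbb Eu_t^2=G_n(t)+O(1/n),\qquad\mathbb E(f_{12}-u_t)^2=\mathrm{MMSE}_n(t)+O(1/n).
$$

For (a), integrate (10) over $[d,d_0]$ and use (2) and the monotonicity of $G_n$. This gives
$$
D_n(d_0)\ge\frac{n(d_0-d)}{8M}\,G_n(d)-O(1).
$$

For (b), we have $I_n(d)\le nH_0$. Also $D_n(d)\le\frac{nd}2G_n(d)+O(1)$, by (10) and (2). Together with (9), these bounds force $\liminf_nG_n(d)>0$ whenever $d\bar J>2H_0$.

Finally, $\psi(u)-u^2/(4M)$ is convex. So (9), (10) and the conditional Jensen inequality give
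$$
\begin{aligned}
I_n(d)-I_n(d_0)&=\frac n2\int_{d_0}^d\mathbb E[\psi(f_{12})-\psi(u_t)]\,dt+O(1)\\
&\ge\frac{n(d-d_0)}{8M}\,\mathrm{MMSE}_n(d)-O(1).
\end{aligned}
$$
If $D(f,d_0)=0$, the left side is at most $n(H_0-d_0\bar J/2)+o(n)$. ∎

**Proof of Lemma 3.3: Reduction to blocks.** Let $\Pi$ be the orthogonal projection onto functions that are constant on each of the $\ell$ intervals. Then $f_\ell=\Pi f\Pi$ and $f_\ell\mathbf 1=\Pi f\mathbf 1$. This proves the claims about the norm and $b$. The range is preserved by averaging, and the claim about $J(f)$ is Jensen's inequality.

As $\ell\to\infty$, we have $\zeta=\|f-f_\ell\|_1\to0$ and $\bar J(f_\ell)\to\bar J(f)$. We may assume $0<\zeta<1/2$. Let $\tilde Y$ and $\tilde L$ refer to $f_\ell$. By (9), it suffices to show that $I(\theta;\tilde Y)-I(\theta;Y)$ is at most $n$ times a quantity that vanishes with $\zeta$.

Given $\theta$, generate $\tilde Y$ from $Y$ independently over pairs, as follows:

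- Keep an existing mark with probability $\min(1,\tilde L_e/L_e)$, and erase it otherwise.
- Give an unmarked pair the mark $\sigma$ with probability $m_ev_e$, where $v_e=(\tilde L_e-L_e)_+/\mathbb P(\text{pair unmarked}\mid\theta)$.

This produces the correct law. For large $n$ we have $v_e\le4M$ and $\mathbb Ev_e\le2\zeta$.

Now $I(\theta;\tilde Y)\le I(\theta;Y)+I(\theta;\tilde Y\mid Y)$. The last term is at most the expected divergence of our channel from any channel that does not depend on $\theta$. Choose the channel that erases a mark with probability $\zeta$, and adds the mark $\sigma$ to an unmarked pair with probability $m_e\zeta$. The expected divergence for one pair is at most
$$
\frac dn\Big(\zeta\ln\frac1\zeta+2M\ln\frac1{1-\zeta}+2\zeta\ln\frac{4M}\zeta\Big)+\ln\frac1{1-\zeta d/n}.
$$
The four terms account for erased marks, kept marks, added marks and pairs left unmarked. Summing over pairs gives $O(n\zeta\ln(1/\zeta))$, with a constant depending only on $d$ and $M$. ∎

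**Proof of Theorem 4.1: The invariant at every signal strength.** By Lemma 3.3, assume that $f$ has $\ell$ equal blocks. Write $d=d_0$ and $K=J/\lambda^2$. By (2), $s^2\le4MJ$.

Let $\eta\in(0,1)$ be a constant to be chosen later, and put $\tau=\eta^2K$. Take $K_0$ large enough that $\tau\ge e^2$. Define $\pi_h$ and $\xi$ as in Lemma 3.5, and let $\alpha$ and $\alpha'$ be the two marginals of $\pi_h$. Set
$$
A=\{(x,x'):\ \pi(x,x')>\tau,\ \alpha(x)\ge\eta^2,\ \alpha'(x')\ge\eta^2\},
$$
$$
\pi_A=\pi\,\mathbb I_A,\qquad S=\{i:(\theta_i,\theta_i')\in A\}.
$$
Then $|S|=n|\pi_A|\le n\xi$, and $S$ is unchanged when $\theta$ and $\theta'$ are swapped. We write $e\subset U$ when both nodes of $e$ lie in $U$.

*Step 1: choosing the weights.* In Lemma 3.4, take
$$
w_e=\begin{cases}\sqrt{L_eL_e'}&\text{if }e\subset S,\\ L_eL_e'&\text{otherwise.}\end{cases}
$$
For $e\not\subset S$, the summand in (3) equals $m_ef_{ij}f'_{ij}$. For $e\subset S$, the inequality $\sqrt{LL'}\le(L+L')/2$ bounds the summand by
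$$
\tfrac12\big[N_e\ln L_e-m_e(L_e-1)\big]+\tfrac12\big[N_e\ln L_e'-m_e(L_e'-1)\big].
$$
Define $X(U)=\sum_{e\subset U}[N_e\ln L_e-m_e(L_e-1)]$. By the symmetry between $\theta$ and $\theta'$,
$$
\frac{D_n}n+(\ln\tau-1)\,\mathbb E\xi\le\frac d2\,\mathbb E\big[Q(\pi,\pi)-Q(\pi_A,\pi_A)\big]+\frac{\mathbb EX(S)}n+o(1).\tag{11}
$$

*Step 2: pairs not inside $S$.* With probability tending to one, both marginals of $\pi$ are at most $2$. On this event write $\pi_h-\pi_A=\gamma^{(1)}+\gamma^{(2)}$, where $\gamma^{(1)}$ is the part on which $\alpha(x)<\eta^2$. The first marginal of $\gamma^{(1)}$ and the second marginal of $\gamma^{(2)}$ are at most $\eta^2$. Their other marginals are at most $2$.

For any nonnegative kernel $\gamma$, Cauchy–Schwarz gives
$$
\begin{aligned}
|Q(\gamma^{(1)},\gamma)|^2&\le\int\gamma^{(1)}(x,x')\gamma(y,y')f(x,y)^2\cdot\int\gamma^{(1)}(x,x')\gamma(y,y')f(x',y')^2\\
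&\le\eta^2s^2|\gamma|\cdot2s^2|\gamma|.
\end{aligned}
$$
The same bound holds for $\gamma^{(2)}$. Take $\gamma=\pi_h+\pi_A$, whose mass is at most $2\xi$. Then
$$
Q(\pi_h,\pi_h)-Q(\pi_A,\pi_A)\le4\sqrt2\,\eta s^2\xi\le24M\eta J\xi .
$$
Also $3\lambda s\sqrt\tau+\lambda^2\tau=3\eta s\sqrt J+\eta^2J\le7M\eta J$. Since $Q$ is bounded on the exceptional event, Lemma 3.5 yields
$$
\mathbb E\big[Q(\pi,\pi)-Q(\pi_A,\pi_A)\big]\le31M\eta J\,\mathbb E\xi+4b^2+o(1).\tag{12}
$$

*Step 3: pairs inside $S$.* The set $S$ depends on the data. We pay for this dependence by its entropy, as in [16].

For a fixed set $U$, independence and $1+v\le e^v$ give
$$
\ln\mathbb E\big[e^{\eta X(U)}\mid\theta\big]\le\sum_{e\subset U}m_e\big[L_e^{1+\eta}-1-(1+\eta)(L_e-1)\big].
$$
As a function of $L_e$, the bracket and its derivative vanish at $1$. Its second derivative is at most $\eta c_\eta/L_e$, where $c_\eta=(1+\eta)(1+M)^\eta$. The bracket is therefore at most $\eta c_\eta\,\phi(L_e-1)$.

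Let $R$ be the maximum of the first marginal of $\pi$. It is a function of $\theta$, is at most $\ell$, and tends to $1$ in probability. For each $i$ we have $\sum_j\psi(f_{ij})\le nRJ$. Hence
$$
\ln\mathbb E\big[e^{\eta X(U)}\mid\theta\big]\le\Psi(U):=\eta c_\eta\frac{dJ}2R\,|U|.
$$
Let $P(U\mid\theta)$ be the conditional law of $S$ given $\theta$. Then
$$
\mathbb E\big[P(S\mid\theta)\,e^{\eta X(S)-\Psi(S)}\big]\le\mathbb E\sum_UP(U\mid\theta)\,e^{\eta X(U)-\Psi(U)}\le1 .
$$
Jensen's inequality gives
$$
\eta\,\mathbb EX(S)\le\mathbb E\Psi(S)+H(S\mid\theta),
$$
where $H$ denotes Shannon entropy.

Given $\theta$ and $\pi$, the set $S$ lies in the known set $\{i:\alpha(\theta_i)\ge\eta^2\}$. By Markov's inequality, that set has at most $nR\xi/\eta^2$ elements. Thus
$$
H(S\mid\theta)\le\ell^2\ln(n+1)+n\eta^{-2}\,\mathbb E[R\xi].
$$
Both $R$ and $\xi$ are bounded independently of $n$, so $\mathbb E[R\xi]=\mathbb E\xi+o(1)$. We conclude that
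$$
\frac{\mathbb EX(S)}n\le\Big(c_\eta\frac{dJ}2+\eta^{-3}\Big)\mathbb E\xi+o(1).\tag{13}
$$

*Step 4: combining the bounds.* Substitute (12) and (13) into (11), and use $dJ=(2-\varepsilon)\ln K$. This gives
$$
\frac{D_n}n\le\Gamma\,\mathbb E\xi+2db^2+o(1),
$$
where
$$
\Gamma=\Big[\big(1-\tfrac\varepsilon2\big)(c_\eta+31M\eta)-1\Big]\ln K+\eta^{-3}+1+2\ln(1/\eta).
$$
Since $c_\eta\to1$ as $\eta\to0$, we can choose $\eta=\eta(\varepsilon,M)$ so that the coefficient of $\ln K$ is negative. Then choose $K_0$ so that $\Gamma\le0$ for all $K\ge K_0$.

As $\xi\ge0$, it follows that $D(f,d_0)\le2d_0b^2$. Lemma 2.3(a) gives the remaining claims. ∎
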